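\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{defin}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{{\boldsymbol\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short Lyapunov proof of global attraction for a class of\\ mean field models with hyperexponential job sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To justify a mean field approximation in steady state, one usually has to show that the fixed point of a set of ordinary differential equations (ODEs) attracts every trajectory. Van Houdt proved this, under four assumptions on the drift, for queueing models whose job sizes are Coxian with decreasing completion rates. Such job sizes include the hyperexponential ones.

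We give a shorter proof, in which a Wasserstein distance to the fixed point is a Lyapunov function. For finite buffers we use the original hypotheses and nothing else, and we also obtain an exponential rate. For infinite buffers the ODEs must be posed in a norm, which the original statement leaves open. We pose them in $l^1$ with a continuous drift. Under the four assumptions, this covers every drift that is locally Lipschitz in the supremum norm or in the weighted norm of the original paper.

The key step is to evaluate the drift at the maximum and the minimum of an optimal coupling. This removes the need for a comparison principle and for integral estimates.
\end{abstract}

\section{Introduction}

A system with many servers is often approximated by a set of ODEs for the fraction of servers in each state. The fixed point of the ODEs then serves as an estimate of the stationary behavior. Arguments that justify this estimate typically ask that the fixed point be a global attractor, and the error bounds of \cite{gast,ying} ask for local exponential stability as well.

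For power-of-$d$ load balancing with exponential job sizes there are two classical proofs of global attraction. Mitzenmacher \cite{mitz} used a weighted $l^1$ distance to the fixed point as a Lyapunov function, whereas Vvedenskaya, Dobrushin and Karpelevich \cite{vdk} used monotonicity. For job sizes with a decreasing hazard rate, Bramson, Lu and Prabhakar \cite{blp} treated the stationary regime of the same policy by probabilistic means.

Van Houdt \cite[Theorem 2]{vh} extended the monotonicity method to a broad class of policies with hyperexponential job sizes, by passing to a Coxian representation and a new partial order. His proof, the only one we know of, has three stages. He shows that the ODEs preserve the order, then traps an arbitrary trajectory between two that are comparable with the fixed point. Finally he proves that these two converge, by bounding time integrals for the busy servers, then for the phases, then for each queue length.

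In this paper we prove his theorem with a Lyapunov function and follow only one trajectory. Let $X$ be a server drawn from the current state and $Y$ a server drawn from the fixed point, coupled so that their expected distance is minimal. The laws of $X\vee Y$ and $X\wedge Y$ are comparable with the fixed point, and the drift at these two states bounds the derivative of the distance. What remains is to choose the distance, which takes an explicit eigenvector and a one-line recursion. The only outside result needed, apart from elementary analysis, is Kantorovich--Rubinstein duality. For a finite buffer this is linear programming duality. In that case our proof assumes no regularity of the drift and gives exponential convergence. For an infinite buffer we work in $l^1$ with a continuous drift, as explained in Section~\ref{sec:global}.

Several ingredients come from earlier work. The model, the order and the assumptions are Van Houdt's. Our Lemma~\ref{lem:touch} is a coupling form of the derivative inequalities in his Proposition~6, and the induction over tail sums in our Proposition~\ref{prop:weights} is adapted from his Proposition~8. For exponential job sizes our Lyapunov function is a weighted $l^1$ distance, as in \cite{mitz}. The underlying metric is that of a valuation on a lattice \cite{birkhoff}. Salez \cite{salez} builds such metrics from increasing functions, eigenfunctions in particular, to prove Wasserstein contraction of finite monotone Markov chains. Jafarpour and Coogan \cite{jc} study the corresponding norms for smooth monotone systems in finite dimension, under a condition on the Jacobian at every point. Deriving a distance estimate from monotonicity by taking maxima goes back to Crandall and Tartar \cite{ct}, and differentiating a Wasserstein distance through its dual potential is done in \cite{acj}. Our contribution is to combine these ideas so that they apply under Van Houdt's assumptions, which give a drift bound only at states comparable with the fixed point.

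Sections~\ref{sec:ode} and~\ref{sec:order} recall the ODEs and the order. Section~\ref{sec:global} states the theorem, Section~\ref{sec:proof} contains its complete proof, and Section~\ref{sec:concl} concludes. The appendix concerns only the choice of norm for infinite buffers.

\section{The form of the ODE}\label{sec:ode}

A job starts service in phase $1$ and stays in phase $i\in\{1,\dots,n\}$ for an exponential time with rate $\mu_i>0$. It then moves to phase $i+1$ with probability $p_i$ and leaves otherwise, where $0<p_i<1$ for $i<n$ and $p_n=0$. Put $\gamma_i=p_i\mu_i$ and $\nu_i=(1-p_i)\mu_i$. We require the completion rates to decrease:
\begin{equation}\label{eq:nu}
\nu_1>\nu_2>\dots>\nu_n .
\end{equation}
Every hyperexponential distribution has such a representation \cite[Theorem 1]{vh}. This fact explains the title, but plays no part in the proof.

Let $B\le\infty$ be the buffer size. For $\ell\ge1$, the variable $h_{\ell,i}$ is the fraction of servers that hold $\ell$ or more jobs and are in phase $i$ or higher. The model is
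\begin{align}
\frac{d}{dt}h_{\ell,1}&=f_{\ell,1}(h)-\sum_{j=1}^n\nu_j\big[(h_{\ell,j}-h_{\ell,j+1})-(h_{\ell+1,j}-h_{\ell+1,j+1})\big],\label{eq:ode1}\\
\frac{d}{dt}h_{\ell,i}&=f_{\ell,i}(h)+\gamma_{i-1}(h_{\ell,i-1}-h_{\ell,i})-\sum_{j=i}^n\nu_j(h_{\ell,j}-h_{\ell,j+1}),\qquad i\ge2,\label{eq:ode2}
\end{align}
which we abbreviate as $dh/dt=F(h)$. The array $f$ describes arrivals and job transfers, and we call the other terms the service terms. We set $f_{1,i}=0$ for $i\ge2$, which accounts for the factor $1[\ell>1]$ in \cite{vh}. Entries of $h$ and $f$ with $\ell>B$ or $i=n+1$ are zero.

\section{State space and partial order}\label{sec:order}

A server is described by its queue length, or level, and its phase. An idle server is represented by $o=(0,1)$. The set
\[
E=\{o\}\cup\{(\ell,i)\in\mathbb{Z}^2: 1\le\ell\le B,\ 1\le i\le n\}
\]
is ordered componentwise and is closed under the componentwise maximum $\vee$ and minimum $\wedge$. The state space $\Omega$ consists of the arrays
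\[
h_{\ell,i}=P[X\ge(\ell,i)],
\]
where $X$ is a random element of $E$ whose level has finite mean. We write $X\sim h$. This is the state space of \cite[Section 5]{vh}, called $\Omega_B$ there when $B$ is finite. It is a subset of the space $l^1$ of absolutely summable arrays.

For integers $\bl=(\ell_1,\dots,\ell_n)$ with $\ell_1\ge\dots\ge\ell_n\ge1$ and an array $d$, let
\[
g_\bl(d)=\sum_{i=1}^n(d_{\ell_i,i}-d_{\ell_i,i+1}),\qquad U_\bl=\{(\ell,i)\in E:\ell\ge\ell_i\}.
\]

\begin{defin}[\cite{vh}]
For $h,\tilde h\in\Omega$, the relation $h\le_C\tilde h$ means that $h\le\tilde h$ entrywise and that $g_\bl(h)\le g_\bl(\tilde h)$ for all $\bl$ with $\ell_1>\ell_n$.
\end{defin}

The set $U_\bl$ is upward closed and $g_\bl(h)=P[X\in U_\bl]$. Hence $h\le_C\tilde h$ whenever there are $X\sim h$ and $\tilde X\sim\tilde h$ with $X\le\tilde X$. We do not need the converse. Relations between random variables are always meant almost surely.

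\section{Global attraction}\label{sec:global}

The following four assumptions are those of \cite[Section 6]{vh}.

\begin{assump}\label{a1}
Each point of $\Omega$ is the initial value of a unique solution $h:[0,\infty)\to\Omega$ of \eqref{eq:ode1}--\eqref{eq:ode2}, and $\Omega$ contains a fixed point $\pi$.
\end{assump}

\begin{assump}\label{a2}
Each $f_{\ell,i}$ is non-decreasing in the entries other than $h_{\ell,i}$. That is, if $h\le\tilde h$ entrywise and $h_{\ell,i}=\tilde h_{\ell,i}$, then $f_{\ell,i}(h)\le f_{\ell,i}(\tilde h)$.
\end{assump}

\begin{assump}\label{a3}
If $\ell_1>\ell_n$, $h\le_C\tilde h$ and $g_\bl(h)=g_\bl(\tilde h)$, then $g_\bl(f(h))\le g_\bl(f(\tilde h))$.
\end{assump}

\begin{assump}\label{a4}
For each fixed point $\pi$ and each $L\ge1$,
\[
\sum_{\ell\ge L}\big(f_{\ell,1}(h)-f_{\ell,1}(\pi)\big)=\sum_{\ell=1}^{L-1}\sum_{j=1}^n b_{L,\ell,j}(h)(h_{\ell,j}-\pi_{\ell,j})-a_{L,\pi}(h).
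\]
Here each $b_{L,\ell,j}$ is bounded on $\Omega$, and $a_{L,\pi}(h)$ is non-negative when $\pi\le_C h$ and non-positive when $h\le_C\pi$.
\end{assump}

When $B=\infty$ there are infinitely many equations, so a topology has to be chosen. The statement in \cite{vh} does not fix one. The accompanying text suggests using a norm in which the drift is locally Lipschitz and bounded, and the proof relies on some regularity, for example when it differentiates $\sum_\ell h_{\ell,1}(t)$ term by term. We say that the ODEs are \emph{posed in $l^1$} if $f$ maps $\Omega$ continuously into $l^1$ and solutions are differentiable in $l^1$, both for the $l^1$ norm. For $B=\infty$ we make no claim outside this setting.

\begin{theo}[Global attraction, {\cite[Theorem 2]{vh}}]\label{th:main}
Suppose that \eqref{eq:nu} and Assumptions \ref{a1}--\ref{a4} hold. If $B=\infty$, let the ODEs be posed in $l^1$. Then $\pi$ is the only fixed point in $\Omega$, and every solution $h(t)$ that starts in $\Omega$ converges pointwise to $\pi$ as $t\to\infty$.
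\end{theo}

The proof yields the following as well.

\begin{corol}\label{cor:exp}
Suppose that \eqref{eq:nu} and Assumptions \ref{a1}--\ref{a4} hold and that $B<\infty$. Then there are $A,\alpha>0$ such that every solution satisfies $\|h(t)-\pi\|_1\le Ae^{-\alpha t}\|h(0)-\pi\|_1$.
\end{corol}

The $l^1$ setting includes the Lipschitz setting for the supremum norm and for the weighted norm that appears in \cite[Section 6]{vh}.

\begin{prop}\label{prop:norm}
Let $B=\infty$, and let Assumptions \ref{a1}--\ref{a4} hold with solutions understood entry by entry. If the drift is locally Lipschitz on $\Omega$ for the norm $\sup_{\ell,i}|d_{\ell,i}|$ or for the norm $(\sum_{\ell,i}2^{-\ell}d_{\ell,i}^2)^{1/2}$, then the ODEs are posed in $l^1$.
\end{prop}

This is proved in Appendix~\ref{app} and is not used in Section~\ref{sec:proof}. All three examples of \cite[Section 4]{vh} are Lipschitz for the supremum norm, since each $f_{\ell,i}$ is one of finitely many polynomials evaluated at entries of $h$.

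\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

A \emph{test function} is a function $\psi:E\to\mathbb{R}$ with $\psi(o)=0$ whose increments between neighboring points are bounded. Writing $1_y(x)=1[x\ge y]$, we have $\psi=\sum_{y\ne o}\hat\psi_y1_y$ with the bounded coefficients
\[
\hat\psi_{\ell,i}=\psi(\ell,i)-\psi(\ell-1,i)-\psi(\ell,i-1)+\psi(\ell-1,i-1),
\]
where $\psi$ is read as $0$ if an argument is $0$. For $d\in l^1$ put $\ip{\psi}{d}=\sum_y\hat\psi_yd_y$. For instance, the indicator of $U_\bl$ gives $g_\bl(d)$.

Service at a single server has the generator $Q$ defined by $Q\psi(o)=0$ and
\begin{equation}\label{eq:Q}
Q\psi(\ell,i)=\gamma_i\big[\psi(\ell,i+1)-\psi(\ell,i)\big]-\nu_i\big[\psi(\ell,i)-\psi(\ell-1,1)\big],\qquad \ell\ge1,
\end{equation}
the first term being zero for $i=n$. For $X\sim h$ we have
\begin{equation}\label{eq:weak}
\ip{\psi}{h}=\E\,\psi(X),\qquad \ip{\psi}{F(h)}=\ip{\psi}{f(h)}+\E\,Q\psi(X).
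\end{equation}
For $\psi=1_y$ these identities restate the definition of $h$ and \eqref{eq:ode1}--\eqref{eq:ode2}. The general case follows by summing over $y$. This is allowed because $\sum_y(1_y(x)+|Q1_y(x)|)$ is at most a constant times the level of $x$.

Assumptions \ref{a2} and \ref{a3} enter only through the first lemma.

\begin{lem}\label{lem:touch}
Let $X\sim h$ and $\tilde X\sim\tilde h$ with $X\le\tilde X$. If $\psi$ is a non-decreasing test function and $\psi(X)=\psi(\tilde X)$, then $\ip{\psi}{F(h)}\le\ip{\psi}{F(\tilde h)}$.
\end{lem}

\begin{proof}
We compare the two terms of $\ip{\psi}{F(h)}$ in \eqref{eq:weak} separately.

Let $x=(\ell,i)\le y=(m,j)$ with $\psi(x)=\psi(y)$. We claim that $Q\psi(x)\le Q\psi(y)$. If $x=o$, then $\psi$ vanishes at and below $y$, so $Q\psi(y)\ge0$. Otherwise, look at the two terms of \eqref{eq:Q}. The first is no larger at $x$ than at $y$. This is clear if $i=j$, and if $i<j$ it vanishes at $x$ because $x\le(\ell,i+1)\le y$. The subtracted term is no smaller at $x$ than at $y$, because $\nu_i\ge\nu_j$ and $\psi(\ell-1,1)\le\psi(m-1,1)\le\psi(y)$. This proves the claim.

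It remains to show that $\ip{\psi}{f(h)}\le\ip{\psi}{f(\tilde h)}$. Suppose first that $B<\infty$ or that $\psi$ is constant above some level. Then $\psi$ is a finite positive combination of the indicators of the sets $\{\psi\ge s\}$, where $s$ runs over its positive values. Each of these sets is some $U_\bl$, and $g_\bl(h)=g_\bl(\tilde h)$ because $\psi(X)=\psi(\tilde X)$. Hence $g_\bl(f(h))\le g_\bl(f(\tilde h))$, by Assumption~\ref{a3} if $\ell_1>\ell_n$ and by Assumption~\ref{a2} if $\ell_1=\ell_n$. Summing gives the inequality.

In the remaining case we truncate. Replace $\psi$ by $\psi(N,n)$ above level $N$, and replace both $X$ and $\tilde X$ by $o$ when the level of $\tilde X$ exceeds $N$. The previous case then applies. As $N\to\infty$, the two modified states converge to $h$ and $\tilde h$ in $l^1$, and the modified coefficients converge pointwise and boundedly to $\hat\psi$. Since $f$ is continuous, the inequality passes to the limit.
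\end{proof}

We now define the Lyapunov function. A \emph{weight} is a test function $W(\ell,i)=w_\ell+w'_i$ with $w$ and $w'$ non-decreasing. For $x=(\ell,i)$ and $y=(m,j)$ put
\[
\rho_W(x,y)=W(x\vee y)-W(x\wedge y)=|w_\ell-w_m|+|w'_i-w'_j|.
\]
This is additive in $W$. We call $W$ \emph{strict} if the increments of $w$ and $w'$ are bounded away from zero. In that case $\rho_W$ is a complete metric on $E$, and we define
\[
\Phi_W(h)=\inf\{\E\,\rho_W(X,Y):X\sim h,\ Y\sim\pi\}.
\]

We use the Kantorovich--Rubinstein theorem in the following form \cite[Theorem 5.10, with the metric as cost]{villani}. \emph{For two laws with finite first moments on a complete separable metric space $(E,\rho)$, there are a coupling $(X,Y)$ and a $1$-Lipschitz function $\phi$ such that}
\begin{equation}\label{eq:KR}
\phi(X)-\phi(Y)=\rho(X,Y).
\end{equation}
We take $\rho=\rho_W$ and normalize Lipschitz functions by $\phi(o)=0$, so that they are test functions. Every coupling of $h$ and $\pi$ costs at least $\ip{\phi}{h-\pi}$ for every $1$-Lipschitz $\phi$. So the coupling in \eqref{eq:KR} is optimal, and
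\begin{equation}\label{eq:dual}
\Phi_W(h)=\max\{\ip{\phi}{h-\pi}:\phi\text{ is $1$-Lipschitz}\}.
\end{equation}
The coefficients $\hat\phi$ in \eqref{eq:dual} are uniformly bounded, so $\Phi_W$ is continuous for the $l^1$ norm.

Write $\frac{d^-}{dt}u(t)=\limsup_{s\uparrow t}\frac{u(t)-u(s)}{t-s}$. Recall that if $u$ is continuous and $\frac{d^-}{dt}u\le a$ on an interval, then $u(t)-at$ is non-increasing there. The next proposition is the main step.

\begin{prop}\label{prop:key}
Let $W$ be a strict weight, $h(\cdot)$ a solution and $t>0$. Take $X\sim h(t)$ and $Y\sim\pi$ as in \eqref{eq:KR}, and let $X\vee Y\sim h^+$ and $X\wedge Y\sim h^-$. Then
\[
\frac{d^-}{dt}\Phi_W(h(t))\le\ip{W}{F(h^+)-F(h^-)}.
\]
\end{prop}

\begin{proof}
Write $h=h(t)$, $Z^+=X\vee Y$ and $Z^-=X\wedge Y$, and let $\phi$ be as in \eqref{eq:KR}. By \eqref{eq:dual},
$\Phi_W(h(t))-\Phi_W(h(s))\le\ip{\phi}{h(t)-h(s)}$. The left side of the claim is therefore at most $\ip{\phi}{F(h)}$.

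Since $\rho_W(x,y)=W(y)-W(x)$ for $x\le y$, the test functions $\psi=(W+\phi)/2$ and $\chi=(W-\phi)/2$ are non-decreasing. Adding and subtracting the identities
\[
W(Z^+)+W(Z^-)=W(X)+W(Y),\qquad W(Z^+)-W(Z^-)=\phi(X)-\phi(Y)
\]
gives
\[
\psi(Z^+)+\chi(Z^+)=\psi(X)+\chi(Y),\qquad \chi(Z^-)+\psi(Z^-)=\chi(X)+\psi(Y).
\]
Both $X$ and $Y$ lie between $Z^-$ and $Z^+$, so each of these two equalities holds term by term. As $F(\pi)=0$, Lemma~\ref{lem:touch} yields
\begin{align*}
\ip{\psi}{F(h)}&\le\ip{\psi}{F(h^+)}, & 0&\le\ip{\chi}{F(h^+)},\\
-\ip{\chi}{F(h)}&\le-\ip{\chi}{F(h^-)}, & 0&\le-\ip{\psi}{F(h^-)}.
\end{align*}
The sum of these four inequalities is $\ip{\phi}{F(h)}\le\ip{W}{F(h^+)-F(h^-)}$.
\end{proof}

It remains to choose the weight. Define $v_1=1$ and $v_2,\dots,v_n$ by
\[
\gamma_i(v_{i+1}-v_i)=(\nu_i-\nu_n)v_i,\qquad i<n.
\]
By \eqref{eq:nu} the $v_i$ increase strictly. Let $c>0$ be the smallest of $1$ and the differences $v_{i+1}-v_i$. For $L\ge1$ consider the weights
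\[
V(\ell,i)=\ell+v_i-1,\qquad M_L(\ell,i)=\max(\ell-L,0),\qquad T_L=V-M_L.
\]
Thus $V$ is strict and $T_L(\ell,i)=\min(\ell,L)+v_i-1$. Substituting in \eqref{eq:Q} gives
\begin{equation}\label{eq:eigen}
QV=-\nu_nT_1,\qquad QM_L(\ell,i)=-\nu_i1[\ell>L].
\end{equation}

\begin{prop}\label{prop:weights}
There are constants $K_L>0$ such that the strict weights
\[
W_1=V,\qquad W_{L+1}=M_L+K_LW_L
\]
have the following property. If $Z^-\le Y\le Z^+$ with $Y\sim\pi$ and $Z^\pm\sim h^\pm\in\Omega$, then for all $L\ge1$
\[
\ip{W_L}{F(h^+)-F(h^-)}\le-\nu_n\,\E\big[T_L(Z^+)-T_L(Z^-)\big].
\]
\end{prop}

\begin{proof}
Put $d=h^+-h^-$ and $\Delta=F(h^+)-F(h^-)$. As $h^-\le_C\pi\le_C h^+$, we can apply Assumption~\ref{a4} to $h^+$ and to $h^-$ and subtract. For $L\ge0$ this gives
\begin{equation}\label{eq:arr}
\sum_{\ell>L}\big(f_{\ell,1}(h^+)-f_{\ell,1}(h^-)\big)\le C_L\sum_{\ell=1}^{L}\sum_{j=1}^nd_{\ell,j},
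\end{equation}
where $C_L$ bounds the functions $|b_{L+1,\ell,j}|$. Since $f_{1,i}=0$ for $i\ge2$, we have $\ip{V}{f}=\sum_\ell f_{\ell,1}$. So \eqref{eq:weak}, \eqref{eq:eigen} and \eqref{eq:arr} with $L=0$ give $\ip{V}{\Delta}\le-\nu_n\ip{T_1}{d}$, which is the claim for $W_1$.

For $L\ge1$ the same three formulas give $\ip{M_L}{\Delta}\le\ip{\theta}{d}$, where $\theta(\ell,i)=C_L\,i\min(\ell,L)-\nu_i1[\ell>L]$. Consider the function
\[
\nu_n(KT_L-T_{L+1})-\theta=\nu_n(K-1)T_L-C_L\,i\min(\ell,L)+(\nu_i-\nu_n)1[\ell>L].
\]
On a step from level $\ell\ge L$ to level $\ell+1$, none of the three terms on the right decreases. On every other upward step between neighbors in $E$, $T_L$ grows by at least $c$ and the other two terms change by a bounded amount. The function is therefore non-decreasing for some large $K=K_L$, which does not depend on $h^\pm$. Its pairing with $d$ is then non-negative, because $Z^-\le Z^+$. Hence
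\[
\ip{M_L}{\Delta}\le\nu_nK_L\ip{T_L}{d}-\nu_n\ip{T_{L+1}}{d}.
\]
Adding $K_L$ times the claim for $W_L$ gives the claim for $W_{L+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $L\ge1$ and a solution $h(t)$. Put
\[
W=W_{L+1},\qquad \tilde W=W+T_L=W_1+K_LW_L,\qquad G=\Phi_{\tilde W}-\Phi_W .
\]
Both weights are positive combinations of the $W_k$. By Propositions~\ref{prop:key} and~\ref{prop:weights}, the non-negative functions $\Phi_W(h(t))$ and $\Phi_{\tilde W}(h(t))$ are non-increasing. Hence $G(h(t))$ has a limit.

Let $(X,Y)$ and $(\tilde X,\tilde Y)$ be couplings of $h$ and $\pi$ as in \eqref{eq:KR}, for $W$ and $\tilde W$ respectively. Since $\rho_{\tilde W}=\rho_W+\rho_{T_L}$, using each coupling as a candidate for the other weight gives
\begin{equation}\label{eq:G}
\E\,\rho_{T_L}(X,Y)\ \ge\ G(h)\ \ge\ \E\,\rho_{T_L}(\tilde X,\tilde Y)\ \ge\ c\,|h_{\ell,i}-\pi_{\ell,i}|\qquad(\ell\le L,\ i\le n).
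\end{equation}
The last inequality holds because $\rho_{T_L}(x,y)\ge c$ whenever $1_{(\ell,i)}(x)\ne1_{(\ell,i)}(y)$.

As $\rho_{T_{L+1}}\ge\rho_{T_L}$, the two propositions and the first inequality in \eqref{eq:G} show that
\[
\frac{d^-}{dt}\Phi_W(h(t))\le-\nu_nG(h(t)).
\]
If the limit of $G(h(t))$ were positive, $\Phi_W(h(t))$ would eventually be negative. So the limit is zero, and \eqref{eq:G} gives $h_{\ell,i}(t)\to\pi_{\ell,i}$ for $\ell\le L$. Since $L$ is arbitrary, $h(t)\to\pi$ pointwise. Any fixed point is a constant solution and must therefore equal $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Now $E$ is finite and $T_B=V$ is strict, so $\nu_n\rho_{T_B}\ge\alpha\rho_{W_B}$ for some $\alpha>0$. Propositions~\ref{prop:key} and~\ref{prop:weights} give $\frac{d^-}{dt}\Phi_{W_B}(h(t))\le-\alpha\Phi_{W_B}(h(t))$, so $e^{\alpha t}\Phi_{W_B}(h(t))$ is non-increasing. By \eqref{eq:dual}, $\Phi_{W_B}(h)$ is a norm of $h-\pi$, and all norms on $\mathbb{R}^{Bn}$ are equivalent.
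\end{proof}

\paragraph{Remark.} Ties in \eqref{eq:nu} can be allowed. Replace $\nu_n$ by some $\kappa\in(0,\nu_n)$ from the definition of the $v_i$ onward. The only other change is that $QV=-\kappa T_1-(\nu_n-\kappa)v_n1_{(1,n)}$, and the extra term has a non-positive pairing with $d$.

\section{Conclusions}\label{sec:concl}

We derived Van Houdt's theorem from one inequality for the derivative of a Wasserstein distance, working in $l^1$ when the buffer is infinite. The argument in Section~\ref{sec:proof} does not use uniqueness of solutions, and it needs Assumption~\ref{a4} at only one fixed point. For finite buffers it also gives global exponential stability.

The rate that we obtain depends on $B$. It would be interesting to know which further conditions on $f$ give a rate for infinite buffers.

\appendix

\section{Proof of Proposition \ref{prop:norm}}\label{app}

The service terms form a bounded linear map in both norms and in $l^1$, so $f$ is locally Lipschitz. On $\Omega$ both norms induce the topology of pointwise convergence, because $h_{\ell,i}\le h_{N,1}$ for $\ell\ge N$ and $h_{N,1}\to0$. Compactness refers to this topology.

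\emph{A bound on $f$.} For $0\le N\le\infty$, let $h^{[N]}\in\Omega$ be $h$ with the entries above level $N$ set to zero. If $\mathcal K\subset\Omega$ is compact, so is the set of all $h^{[N]}$ with $h\in\mathcal K$, and $f$ is Lipschitz on that set. The array $h-h^{[\ell-1]}$ vanishes below level $\ell$ and is bounded by $h_{\ell,1}$. For either norm we therefore get a constant $\Lambda=\Lambda(\mathcal K)$ such that
\begin{equation}\label{eq:lip}
|f_{\ell,i}(h)-f_{\ell,i}(h^{[\ell-1]})|\le\Lambda h_{\ell,1}\qquad\text{for all $h\in\mathcal K$ and all $\ell,i$.}
\end{equation}
At $h^{[\ell-1]}$, the entries and the service terms of level $\ell$ vanish. The solution that starts there stays in $\Omega$, where $0\le h_{\ell,i}\le h_{\ell,1}$. Hence $0\le f_{\ell,i}(h^{[\ell-1]})\le f_{\ell,1}(h^{[\ell-1]})$.

Let $h,u\in\mathcal K$ with $h^{[\ell]}\le u$ entrywise. Assumption~\ref{a2} gives $f_{\ell,1}(h^{[\ell-1]})\le f_{\ell,1}(u^{[\ell-1]})$, and using \eqref{eq:lip} twice we find
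\begin{equation}\label{eq:dom}
|f_{\ell,i}(h)|\le f_{\ell,1}(u)+2\Lambda u_{\ell,1}.
\end{equation}
Taking $h=u$ shows that the right side is non-negative for every $\ell$.

We apply this to states of the form $u_{\ell,i}=\max(r_\ell,\pi_{\ell,1})$, where $r_\ell\in[0,1]$ is non-increasing and summable. Such states also appear in \cite[Proposition 7]{vh}. They satisfy $\pi\le_C u$, since $\pi\le u$ entrywise and $g_\bl(\pi)\le\pi_{\ell_n,1}\le u_{\ell_n,1}=g_\bl(u)$. The series $\lambda=\sum_\ell f_{\ell,1}(\pi)$ converges because $F(\pi)=0$. By Assumption~\ref{a4} with $L=1$, the sum over $\ell$ of the right side of \eqref{eq:dom} is at most $\lambda+2\Lambda\sum_\ell u_{\ell,1}<\infty$.

\emph{Continuity.} Let $h^k\to h$ in $l^1$ within $\Omega$. Any subsequence has a further subsequence with $\sum_k\|h^k-h\|_1<\infty$, and along it $r_\ell=\sup_kh^k_{\ell,1}$ is summable. Apply \eqref{eq:dom} with $\mathcal K=\{h,u,h^1,h^2,\dots\}$. By dominated convergence, $f(h)\in l^1$ and $f(h^k)\to f(h)$ in $l^1$ along that subsequence, and hence along the whole sequence.

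\emph{Differentiability.} Let $h(t)$ be a solution, fix $\tau<\infty$ and put $m_N(t)=\sum_{\ell\le N}h_{\ell,1}(t)$. Take $r_\ell=h_{\ell,1}(t)1[\ell\le N]$. For $t\le\tau$ and $N\le\infty$, the states $h(t)$ and the resulting states $u$ lie in one compact set. So \eqref{eq:dom} gives
\[
\sum_{\ell\le N}|f_{\ell,i}(h(t))|\le\lambda+2\Lambda\big(\|\pi\|_1+m_N(t)\big),
\]
with $\Lambda$ independent of $t$ and $N$. By \eqref{eq:ode1}, $dm_N/dt\le\sum_{\ell\le N}f_{\ell,1}(h(t))$ for finite $N$, so Gr\"onwall's inequality bounds $m_N$ on $[0,\tau]$ uniformly in $N$. It follows that $\|F(h(t))\|_1$ is bounded on $[0,\tau]$, and so $h(t)$ is Lipschitz in $l^1$ there. Then $F(h(t))$ is continuous in $l^1$, and $h(t)=h(0)+\int_0^tF(h(s))\,ds$ is differentiable in $l^1$. \qed

\end{document}
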